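# A Short Proof of Consistency for the Nonnegative Garrote With P-Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antoniadis, Gijbels, and Verhasselt (2012) obtained the consistency of the nonnegative garrote with P-splines by combining three asymptotic theories. This article gives a direct proof that uses none of them. The setting is an identifiable additive model with a fixed number of smooth components, bounded one- and two-dimensional design densities (the former also bounded below), and a number of knots of the optimal order. Selection consistency is proved for their whole range of tuning parameters. Their estimation rate is proved under a bound on the smoothing parameter that is automatic except at the top of that range. A counterexample shows that the rate can fail whenever this bound is violated. Both backfitted and presmoothed initial estimators are covered.

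KEY WORDS: Additive model; Backfitting; Basic inequality; Difference penalty; Variable selection

## 1. INTRODUCTION

A regression analysis often has to decide which covariates matter without knowing the shape of their effects. In the concrete data studied by Antoniadis, Gijbels, and Verhasselt (2012; hereafter AGV), for instance, two of seven ingredients stand out, and one of them acts nonlinearly. A natural framework is the additive model

$$Y_i=f_0+\sum_{j=1}^d f_j(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

in which one wants to find the set $A=\{j\ge1:f_j\neq0\}$ and to estimate the components.

The nonnegative garrote of Breiman (1995) multiplies each term of an initial fit by a factor that may be zero. Yuan and Lin (2007) studied it with general initial estimators. Yuan (2007) and Cantoni, Flemming, and Ronchetti (2011) adapted it to model (1). AGV proposed the P-splines of Eilers and Marx (1996) for the initial fit, and their main result, Theorem 3, asserts selection and estimation consistency.

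AGV's proof, the only one known to us, imports three results:

- the univariate risk bound of Claeskens, Krivobokova, and Opsomer (2009);
- the oracle comparison of Horowitz, Klemelä, and Mammen (2006), whose conditions on the smoother weights must be verified;
- the garrote theorem of Yuan (2007).

Other work treats parts of this chain. Yoshida and Naito (2011) analyzed P-spline backfitting for $d=2$ through band matrices, and Xiao (2019) gave univariate bounds for difference penalties. Huang and Su (2021) used convexity to avoid explicit formulas for derivative penalties. Gregory, Mammen, and Wahl (2016) gave finite-sample bounds for presmoothing followed by resmoothing.

We replace the whole chain by one lemma on the design and two quadratic inequalities. All the final fits lie in a spline space that depends only on the covariates, so only the projection of the noise on that space matters. Within that space, a sum controls each of its terms. No smoother weights, inverse band matrices, penalty eigenvalues, or oracle estimators appear.

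The individual devices are classical:

- Bounding components by their sum goes back to Stone (1985), and the compactness argument to Breiman and Friedman (1985).
- The comparison of empirical and population norms follows Newey (1997) and Huang (1998).
- Comparing a minimizer with a fixed candidate is the "basic inequality" method (van de Geer 2000).
- Excluding a null variable through its first-order condition is as in Zou (2006).

Section 2 defines the estimators. Section 3 states the results and relates our hypotheses to those of AGV, whose statement needs a correction. Section 4 gives two counterexamples, and Section 5 concludes. The proofs are in the Appendix.

## 2. NONNEGATIVE GARROTE AND INITIAL ESTIMATORS

We identify a function with its vector of values at the observations, and write $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. We call $u$ *centered* if $\langle u,1\rangle_n=0$. Further, $\|u\|^2=\mathrm E\,u(X)^2$, and $|\cdot|$ is the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

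### 2.1 The Garrote Step

Let $g_1,\dots,g_d$ be centered initial estimators. Let $\theta>0$ be the regularization parameter of AGV, and put $\tau=\theta/n$. The garrote estimator is $\hat f_j^{\rm NNG}=\hat c_jg_j$, where $\hat c$ minimizes

$$\frac12\Big\|Y-\bar Y-\sum_j c_jg_j\Big\|_n^2+\tau\sum_jc_j\qquad\text{over }c\in[0,\infty)^d. \tag{2}$$

### 2.2 Two Initial Estimators

Let $B_1,\dots,B_{K+q}$ be the normalized B-splines of degree $q$ on $[0,1]$. The knots $l/K$ continue equidistantly beyond the endpoints, as in Eilers and Marx (1996). Let $D_k$ be the matrix of the $k$th-order difference $\Delta^k$, and let $\lambda\ge0$.

For $J\subset\{1,\dots,d\}$, the *P-spline fit of a vector $z$ on $J$* minimizes

$$\Big\|z-\sum_{j\in J}g_j\Big\|_n^2+\frac\lambda n\sum_{j\in J}|D_k\beta_j|^2 \tag{3}$$

over centered splines $g_j=\sum_l\beta_{jl}B_l(x_j)$. Constants are not penalized. Hence, for centered $z$ and $J=\{j\}$, this is the ordinary univariate P-spline.

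AGV describe one initial estimator in their algorithm and another in their analysis. We treat both.

1. **Backfitting** (their Section 3.1). Here $(g_1,\dots,g_d)$ is the fit of $Y-\bar Y$ on $\{1,\dots,d\}$. This is the limit of the backfitting iterations (see Section A.2).
2. **Presmoothing** (their equation (7)). First regress $Y-\bar Y$ on additive step functions with $L$ equal cells per coordinate. Let $z_j$ be the centered $j$th component of this regression. Then $g_j$ is the fit of $z_j$ on $\{j\}$.

## 3. CONSISTENCY OF THE GARROTE WITH P-SPLINES

The argument has three parts, concerning the design, the initial fit, and the garrote. The rates involved are

$$\kappa_n=n^{-(q+1)/(2q+3)},\qquad b_n=\frac{\lambda K^{1/2-k}}{n},\qquad \delta_n=\kappa_n+b_n .$$

The first is the usual rate for $q+1$ derivatives. The second measures the bias caused by the difference penalty.

### 3.1 Stability of the Design

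**Assumption 1.**

1. The dimension $d$ is fixed and the $X_i$ are iid in $[0,1]^d$. The errors are iid and independent of the covariates, with mean $0$ and variance $\sigma^2<\infty$.
2. The one-dimensional densities $p_j$ are bounded away from zero and infinity on $[0,1]$. The two-dimensional densities $p_{jl}$ are bounded.
3. The model is identifiable: square-integrable variables $v_j(X_j)$ with mean zero can sum to zero almost surely only if they all vanish.
4. $f_j\in C^{q+1}([0,1])$ and $\mathrm Ef_j(X_j)=0$ for $j=1,\dots,d$.

**Assumption 2.** $1\le k\le q-1$, $K\asymp n^{1/(2q+3)}$, and $L\asymp n^{(q+1)/(2q+3)}$.

Thus $K^{-q-1}\asymp\sqrt{K/n}\asymp L^{-1}\asymp\kappa_n$. These conditions come from AGV's setting and assumptions, with three comments.

First, we read their $K=O(n^{1/(2q+3)})$ as an exact order, since a bounded $K$ cannot give consistency.

Second, Assumption 1.3 follows from Fubini's theorem whenever $X$ has a positive joint density. It therefore holds if the positive design density $p$ in AGV's Assumption 1.1 is the joint density, as $p$ is in their Section 3.2. If only the marginals are meant, it is an additional condition, and Example 2 shows that it cannot simply be deleted.

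Third, AGV's Assumption 2.8 keeps the sample range of each covariate below some $\xi<1$. This contradicts their Assumption 2.2, under which the range tends to $1$. We drop it, because with it the theorem is vacuous. We also do not need their moment of order higher than two or their Assumption 3.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold for almost every covariate sequence and all large $n$. Let $N\in\{K,L\}$, and let $u=\sum_ju_j(x_j)$, where each $u_j$ is any piecewise polynomial of degree at most $q$ on $N$ equal cells.*

1. *$\|u\|_n\asymp\|u\|$.*
2. *If the $u_j$ are centered, then $\sum_j\|u_j\|_n\lesssim\|u\|_n$.*
3. *$|\langle f_j,1\rangle_n|\le\kappa_n$ and $\|f_j\|_n\ge\|f_j\|/2$ for $j=1,\dots,d$.*

From now on we fix such a sequence. As in AGV, probabilities are then conditional on the covariates.

### 3.2 Consistency of the Initial Estimators

**Theorem 1.** *Under Assumptions 1 and 2, both initial estimators satisfy*

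$$\max_j\|g_j-f_j\|_n=O_P(\delta_n).$$

In our normalization, the univariate bounds of Claeskens et al. (2009) and Xiao (2019) have the bias term $\lambda K^{1-k}/n$. The term $b_n$ is smaller by a factor $K^{1/2}$. The gain comes from one summation by parts, which $k\le q-1$ permits.

### 3.3 Consistency of the Garrote

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\tau\to0$ and $\delta_n\to0$. For either initial estimator:*

1. *If $\delta_n^2=o(\tau)$, then $P(\{j:\hat f_j^{\rm NNG}\ne0\}=A)\to1$.*
2. *$\max_j\|\hat f_j^{\rm NNG}-f_j\|_n=O_P(\tau+\delta_n)$.*

With AGV's tuning parameters this gives their Theorem 3, in corrected form.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and suppose that*

$$\theta/n\to0,\qquad\kappa_n=o(\theta/n),\qquad\lambda=O(n^\chi)\ \text{ with }\ \chi\le\frac{q+k+2}{2q+3}. \tag{4}$$

*For either initial estimator:*

1. *$P(\hat f_j^{\rm NNG}=0)\to1$ if $f_j=0$, and $P(\hat f_j^{\rm NNG}\neq0)\to1$ otherwise.*
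2. *If $b_n=O(\theta/n)$, then $\max_j\|\hat f_j^{\rm NNG}-f_j\|_n^2=O_P((\theta/n)^2)$. The condition on $b_n$ is automatic when $\chi\le(q+k+3/2)/(2q+3)$.*

AGV state part 2 without the condition on $b_n$. Example 1 shows that, for every choice of tuning parameters in (4) that violates it, part 2 is false already for a single uniform covariate. The corollary therefore covers exactly those choices for which the claimed rate holds in general.

## 4. TWO COUNTEREXAMPLES

### 4.1 Example 1: A Large Smoothing Parameter

Let $d=1$, let $X$ be uniform, let the errors be standard normal, and let $f_1(x)=x^k-1/(k+1)$. Under Assumption 2 and (4), this model meets all of AGV's assumptions except the contradictory Assumption 2.8.

**Proposition 1.** *In this model, under Assumption 2 and (4), suppose that $b_n/\tau$ is unbounded. Then, for either initial estimator, $\|\hat f_1^{\rm NNG}-f_1\|_n$ is not $O_P(\tau)$.*

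For instance, take $q=3$, $k=2$, $\lambda=n^{7/9}$, and $\tau=n^{-5/12}$. The proof shows that the error is at least of order $b_n\asymp n^{-7/18}$. The cause is bias at the boundary. Slower boundary convergence of P-splines is known in the many-knot regime (Xiao, Li, Apanasovich, and Ruppert 2012).

### 4.2 Example 2: Lack of Identifiability

Let $X$ be uniform on $\{x\in[0,1]^5:\sum_jx_j=5/2\}$. Each pair of coordinates has density proportional to $\psi(5/2-x-y)$, where $\psi$ is the density of a sum of three independent uniforms. Since $\psi$ is continuous and positive on $[1/2,5/2]$, all one- and two-dimensional densities are bounded away from zero and infinity.

However, the regression functions $x_1-1/2$ and $\sum_{j=2}^5(1/2-x_j)$ generate the same data and have disjoint active sets. No procedure is consistent for both.

## 5. FURTHER DISCUSSION AND CONCLUSIONS

The distribution of the covariates enters the proofs of Theorems 1 and 2 only through Lemma 1 and the bounds on the $p_j$. The theorems therefore also hold for fixed designs that satisfy the conclusions of that lemma.

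The direct argument also improves the rate. AGV's condition $\kappa_n=o(\tau)$ makes their bound strictly slower than $\kappa_n$. By Theorem 2, if $b_n=O(\kappa_n)$, $\kappa_n^2=o(\tau)$, and $\tau=O(\kappa_n)$, then the garrote selects the correct model and attains the rate $\kappa_n$ itself. For linear models, Zhang, Jeng, and Liu (2008) had already observed that the garrote penalty may be smaller than the initial error.

Our results concern nonrandom tuning parameters. The sup-norm comparison in AGV's Theorem 2 is neither used nor reproved.

## APPENDIX: PROOFS

We use three textbook facts about a spline $s=\sum_l\alpha_lB_l$ (de Boor 2001, Chapters IX–XII).

**(B1)** The $B_l$ are nonnegative and sum to one. On the cell $I_l=[(l-1)/K,l/K]$ only $B_l,\dots,B_{l+q}$ are nonzero. After rescaling the cell, they form one fixed basis of the polynomials of degree at most $q$. Hence $\alpha_l^2+\dots+\alpha_{l+q}^2\asymp K\int_{I_l}s^2$.

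**(B2)** For $r\le q$, the B-spline coefficients of $s^{(r)}$ are $K^r\Delta^r\alpha_l$.

**(B3)** For $f\in C^{q+1}([0,1])$ there is a spline $s$ with $\|f-s\|_\infty\lesssim K^{-q-1}$.

We also use the inequality of McDiarmid (1989). If $W$ is a function of $n$ independent variables and changes by at most $\gamma$ when one of them is changed, then $P(|W-\mathrm EW|>t)\le2\exp\{-2t^2/(n\gamma^2)\}$.

### A.1 Proof of Lemma 1

Consider the Hilbert space of tuples $(v_1(X_1),\dots,v_d(X_d))$ with mean zero and squared norm $\sum_j\|v_j\|^2$. The form $\|\sum_jv_j\|^2$ is represented by $I+R$, where $R$ has the off-diagonal blocks $v_l\mapsto\mathrm E(v_l(X_l)\mid X_j)$. These have bounded kernels $p_{jl}/(p_jp_l)$, so $R$ is compact. The operator $I+R$ is nonnegative, and it is injective by Assumption 1.3. By the Fredholm alternative it has a bounded inverse, so

$$\sum_j\|v_j\|^2\lesssim\Big\|\sum_jv_j\Big\|^2. \tag{5}$$

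Now put $v_j=u_j-\mathrm Eu_j$. Let the vector $\phi(x)$ list the constant $1$ and, for each coordinate and cell, the Legendre polynomials of degree at most $q$ on that cell, normalized in $L_2[0,1]$. Then $|\phi(x)|^2\lesssim N$. By (5), we can write $u=a'\phi$ with $|a|^2=(\mathrm Eu)^2+\sum_j\int v_j^2\lesssim\|u\|^2$. Therefore

$$\big|\|u\|_n^2-\|u\|^2\big|\lesssim W_n\|u\|^2,$$

where $W_n$ is the Frobenius norm of $n^{-1}\sum_i\phi(X_i)\phi(X_i)'-\mathrm E\phi\phi'$.

By independence, $\mathrm EW_n^2\le\mathrm E|\phi|^4/n\lesssim N^2/n\lesssim n^{-1/(2q+3)}$. McDiarmid's inequality with $\gamma\lesssim N/n$ and the Borel–Cantelli lemma give $W_n\to0$ almost surely. This proves part 1.

If $u_j$ is centered, adding a constant can only increase its empirical norm. Part 2 then follows from

$$\|u_j\|_n\le\|v_j\|_n\lesssim\|v_j\|\lesssim\|u\|\lesssim\|u\|_n .$$

The first claim of part 3 follows from McDiarmid's inequality with $\gamma\lesssim1/n$ and Borel–Cantelli, since $n\kappa_n^2=n^{1/(2q+3)}$. The second follows from the strong law of large numbers. ∎

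### A.2 Proof of Theorem 1

By Lemma 1, the quadratic part of (3) is positive definite, so the minimizer is unique. Backfitting minimizes (3) one block at a time (Buja, Hastie, and Tibshirani 1989). In the inner product given by the quadratic part, each step projects the current error onto the orthogonal complement of one block. Only $0$ is orthogonal to all blocks, so a full cycle is a strict contraction. Thus backfitting converges to the minimizer.

Summing (B1) over the cells and using Lemma 1.1 gives, for every spline $s$ with coefficients $\alpha$,

$$|\alpha|\asymp K^{1/2}\|s\|_n. \tag{6}$$

Let $\Pi_J$ be the orthogonal projection of $\mathbb R^n$ onto the sums of centered splines in the coordinates $j\in J$, and put $\Pi=\Pi_{\{1,\dots,d\}}$. These projections have rank $O(K)$ and annihilate constants.

**Step 1: the penalty.** By (B3) and Lemma 1.3, there is a centered spline $s_j$ with $\|f_j-s_j\|_\infty\lesssim K^{-q-1}$. Let $\alpha_j$ be its coefficient vector, and let $r\in\{k,k+1\}$.

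Since $r\le q$, any $r+1$ consecutive coefficients belong to a common cell. On that cell, $s_j$ is within $O(K^{-r})$ of a Taylor polynomial of $f_j$ of degree $r-1$. By (B2), subtracting this polynomial does not change the $r$th differences. Hence (B1) gives $\max_l|\Delta^r\alpha_{jl}|\lesssim K^{-r}$.

Write $D_k=D_1D_{k-1}$, where $D_{k-1}$ has operator norm at most $2^{k-1}$. Up to sign, the first and last entries of $D_1'D_k\alpha_j$ are $k$th differences, and the other $O(K)$ entries are $(k+1)$th differences. Thus

$$|D_k'D_k\alpha_j|\lesssim\big(K^{-2k}+K\cdot K^{-2k-2}\big)^{1/2}\lesssim K^{-k}. \tag{7}$$

**Step 2: a deterministic bound.** Let $(g_j)$ be the fit of any $z$ on any $J$. All sums in this step are over $J$. Put $h=\sum(g_j-s_j)$ and $\eta_j=\beta_j-\alpha_j$. The first-order condition for (3) gives

$$\Big\langle z-\sum g_j,h\Big\rangle_n=\frac\lambda n\sum\eta_j'D_k'D_k\beta_j\ge\frac\lambda n\sum\eta_j'D_k'D_k\alpha_j .$$

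By (6) and Lemma 1.2, $|\eta_j|\lesssim K^{1/2}\|h\|_n$. So by (7), the last expression is $O(b_n\|h\|_n)$ in absolute value. Hence, for a constant $C$,

$$\|h\|_n^2\le\Big\langle z-\sum s_j,h\Big\rangle_n+Cb_n\|h\|_n .$$

Since $h=\Pi_Jh$, the Cauchy–Schwarz inequality and Lemma 1.2 yield

$$\sum\|g_j-f_j\|_n\lesssim\Big\|\Pi_J\Big(z-\sum f_j\Big)\Big\|_n+\delta_n. \tag{8}$$

**Step 3: the noise.** If a nonrandom matrix $M$ has bounded operator norm and rank $O(K)$, then

$$\mathrm E\|M\varepsilon\|_n^2=\sigma^2\operatorname{tr}(M'M)/n\lesssim K/n\asymp\kappa_n^2. \tag{9}$$

For backfitting, the first term on the right of (8) equals $\|\Pi\varepsilon\|_n$, which is $O_P(\kappa_n)$ by (9).

For presmoothing, $z_j=T_jY$, where the linear map $T_j$ projects onto sums of centered step functions and then takes the $j$th term. By Lemma 1.2, $T_j$ is well defined and has bounded operator norm. It annihilates constants.

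Each $f_l$ is Lipschitz, so by Lemma 1.3 it is uniformly within $O(\kappa_n)$ of a centered step function $u_l$ on $L$ cells. Since $T_j\sum_lu_l=u_j$, we obtain $\|z_j-f_j-T_j\varepsilon\|_n\lesssim\kappa_n$. Now (9) with $M=\Pi_{\{j\}}T_j$ shows that the first term on the right of (8) is again $O_P(\kappa_n)$. ∎

### A.3 Proof of Theorem 2 and Corollary 1

Put

$$a_j=\hat c_j-1_{\{j\in A\}},\qquad h=\sum_ja_jg_j,\qquad e=Y-\bar Y-\sum_{j\in A}g_j,\qquad\rho=\|\Pi e\|_n .$$

By Theorem 1 and (9), $\rho\le\|\Pi\varepsilon\|_n+\sum_{j\in A}\|f_j-g_j\|_n=O_P(\delta_n)$.

Compare the value of (2) at $\hat c$ with its value at the indicator of $A$. Since $h=\Pi h$ and $a_j\ge0$ for $j\notin A$,

$$\tfrac12\|h\|_n^2\le\langle e,h\rangle_n-\tau\sum_ja_j\le\rho\|h\|_n+\tau\sum_{j\in A}|a_j|.$$

Lemma 1.2 gives $\sum_j\|a_jg_j\|_n\lesssim\|h\|_n$. By Theorem 1 and Lemma 1.3, with probability tending to one, $\|g_j\|_n\ge\|f_j\|/4>0$ for all $j\in A$. On that event $\sum_{j\in A}|a_j|\lesssim\|h\|_n$, and the last display gives

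$$\sum_{j\in A}|a_j|+\sum_j\|a_jg_j\|_n\lesssim\|h\|_n\lesssim\rho+\tau. \tag{10}$$

Part 2 follows, because $\|\hat c_jg_j-f_j\|_n\le\|a_jg_j\|_n+\|g_j-f_j\|_n$ for every $j$. Also $\hat c_j\to1$ in probability for $j\in A$, so these components are retained.

If $j\notin A$ and $\hat c_j>0$, the derivative of (2) in $c_j$ vanishes. Then

$$\tau=\langle g_j,e-h\rangle_n\le\|g_j\|_n(\rho+\|h\|_n).$$

The right side is $O_P(\delta_n(\delta_n+\tau))$, which is $o_P(\tau)$ when $\delta_n^2=o(\tau)$. So this event has probability tending to zero, which proves part 1.

For the corollary, (4) and $n\asymp K^{2q+3}$ give $\delta_n\lesssim K^{-q-1/2}$. Hence $\delta_n^2\lesssim\kappa_n=o(\tau)$, and both parts of Theorem 2 apply. If $b_n=O(\tau)$, the rate is $O_P(\tau)$. Finally, $\chi\le(q+k+3/2)/(2q+3)$ gives $b_n\lesssim K^{-q-1}=o(\tau)$. ∎

### A.4 Proof of Proposition 1

This argument is needed only for the counterexample. Drop the index $1$ from $f_1$, $g_1$, and $\hat c_1$, and pass to a subsequence with $\tau=o(b_n)$. Then $\kappa_n=o(b_n)$ and $\delta_n\asymp b_n\lesssim K^{-q-1/2}$.

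For either estimator, $g=\sum_l\beta_lB_l$ is the ordinary P-spline fit of a centered vector $z$. By Step 3 above, $\|\Pi(z-f)\|_n=O_P(\kappa_n)$. The coefficient $\beta_1$ occurs in only one difference, so its normal equation gives

$$|\langle z-g,B_1\rangle_n|=\frac\lambda n|\Delta^k\beta_{k+1}|. \tag{11}$$

The function $f$ is itself a spline. By (B2), its coefficients $\alpha$ satisfy $\Delta^k\alpha_l=k!K^{-k}$. By (6) and Theorem 1, $|\beta-\alpha|=O_P(K^{-q})=o_P(K^{-k})$. So the right side of (11) equals $K^{-1/2}b_n(k!+o_P(1))$. Moreover, $\|g\|_\infty\le\|f\|_\infty+|\beta-\alpha|=O_P(1)$.

For the left side, write

$$z-g=(z-f)+(f-\hat cg)+(\hat c-1)g .$$

Since $0\le B_1\le1_{I_1}$, Lemma 1.1 gives $\|B_1\|_n\lesssim K^{-1/2}$ and $\langle1,B_1\rangle_n\lesssim K^{-1}$. Splitting $B_1$ into a centered spline and a constant, and using Lemma 1.3, we get $\langle z-f,B_1\rangle_n=O_P(K^{-1/2}\kappa_n)$. By (10), $\hat c-1=O_P(b_n)$. Multiplying (11) by $K^{1/2}$ therefore gives

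$$b_n(k!+o_P(1))\le C\|f-\hat cg\|_n+O_P(\kappa_n+K^{-1/2}b_n).$$

The last term is $o_P(b_n)$. Hence $\|f-\hat cg\|_n\ge b_n/(2C)$ with probability tending to one along the subsequence, while $b_n/\tau\to\infty$. ∎
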